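# Tracking for Asynchronous ABC: A Short Proof by Partitioning the Prior Box

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Bayesian computation (ABC) can run without generations if the proposal is updated as results arrive and the whole history is reweighted afterward. Herold, Götz and Schug (2026) proved that the resulting estimate tracks a tilted smooth-ABC posterior, however the proposals adapt. Because the weights depend on later draws, their proof develops a uniform martingale law over the means, covariances and weights of the reweighting mixture. We prove the same theorem without parameterizing the mixture. The prior box splits into finitely many fixed cells on which every admissible denominator is almost constant, so the scalar strong law on each cell is enough. The argument has three short steps and is self-contained. Since it never counts mixture components, it also covers any number of proposal snapshots, including the full mixture of adaptive multiple importance sampling.

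## 1 Introduction

Approximate Bayesian computation (ABC) replaces likelihood evaluations by comparisons between simulated and observed data. In the asynchronous sampler of Herold et al. (2026), a free worker builds a proposal from the results it has received and simulates one draw from it. At the end, all draws are weighted against a mixture of reconstructed proposals. The main theorem of that paper identifies what this estimate approximates: the smooth-ABC posterior, tilted by the ratio of the true sampling mixture to the reconstructed one.

The obstacle to a proof is that the weight of an early draw depends on later draws, so the centered weighted sum is not a martingale. Herold et al. overcome it by studying how the denominator changes with its mixture parameters. We ask instead how it changes with the *point at which it is evaluated*. This question is easier, because an inequality $v(\theta)\le c\,v(\theta')$ survives sums and multiplication by positive constants. It need only be checked for the prior and for one Gaussian. Mixture weights, truncation constants and the number of components then play no part.

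We make two contributions:

1. An elementary proof of the tracking theorem under its original assumptions (Theorem 1, proved in Appendix A.1–A.2).
2. The observation that the same proof needs neither a bound on the mixture size nor a prior floor (Corollary 3).

## 2 Background and Related Work

Let $\pi$ be a prior density on $\Theta\subset\mathbb R^d$, and let $p(\cdot\mid\theta)$ be the law of the discrepancy $\rho\ge0$ between the observations and a simulation at $\theta$. A kernel $K_\epsilon$ of bandwidth $\epsilon$ defines the smooth-ABC likelihood and posterior,

$$
L_\epsilon(\theta)=\int K_\epsilon(\rho)\,p(d\rho\mid\theta),
\qquad \pi_\epsilon\propto\pi L_\epsilon. \tag{1}
$$

**Reweighting against a mixture.** Adaptive multiple importance sampling (AMIS; Cornuet et al., 2012) divides each draw by a mixture of all proposals used. Marin et al. (2019) prove consistency for a variant that adapts on the latest batch only, with growing batch sizes. If each draw is instead divided by its own proposal, a scalar martingale law applies directly (Thijssen and Kappen, 2018). Feng et al. (2018) obtain uniform convergence of adaptively importance-sampled averages from a generic uniform law of large numbers.

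**The tracking theorem.** The closest work is Herold et al. (2026), which contains the only earlier proof we know of. The statement and the model are theirs. So are the filtration in Appendix A.1 and the centering of each term by its conditional mean. Like them, we bound the weights using the prior component of the denominator, a device from defensive sampling (Hesterberg, 1995; Owen and Zhou, 2000). We prove everything we use.

**Finite partitions.** Deriving uniform convergence from finitely many sets on which all functions oscillate little is classical; see Ranga Rao (1962) and Billingsley and Topsøe (1967). Bounds on the logarithmic gradient of Gaussian mixtures are also familiar, for example from Polyanskiy and Wu (2016). We prove the scalar strong law by Rajchman's subsequence argument (see Chung, 2001, §5.1). What we add is that these elementary devices suffice for the tracking theorem.

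## 3 Method

We recall the estimator of Herold et al. (2026). Number the candidates $\theta_1,\theta_2,\dots$ in the order they are proposed, and let $\rho_i$ be their discrepancies. The estimate of the posterior mean of $f$ is

$$
\widehat\pi_n(f)=\frac{\sum_{i\le n}W_{i,n}f(\theta_i)}{\sum_{i\le n}W_{i,n}},
\qquad
W_{i,n}=\frac{\pi(\theta_i)K_{\epsilon_n}(\rho_i)}{\bar q_n(\theta_i)}. \tag{2}
$$

The bandwidths $\epsilon_n\in(0,\epsilon_0]$ are nonincreasing, with limit $\epsilon_\infty$. The denominator mixes the prior with $m$ reconstructed proposals, called *snapshots*:

$$
\bar q_n=\lambda_n\pi+(1-\lambda_n)\sum_{s=1}^m\alpha_{s,n}\,q_{\tau_s},
\qquad \lambda_n\in[0,1],\quad \alpha_{s,n}\ge0,\quad \sum_s\alpha_{s,n}=1. \tag{3}
$$

Both $\epsilon_n$ and $\bar q_n$ may depend on the entire run.

Let $\tilde q_i$ be the probability density on $\Theta$ from which the $i$-th candidate is actually drawn. It is determined by what the proposing worker has seen so far and is otherwise arbitrary. The *draw mixture* and the *fidelity ratio* are

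$$
\bar q_n^\star=\frac1n\sum_{i\le n}\tilde q_i,
\qquad r_n=\frac{\bar q_n^\star}{\bar q_n}. \tag{4}
$$

## 4 Theoretical Analysis

We work under the four assumptions of Herold et al. (2026).

**Assumption 1 (kernel).** Each $K_\epsilon$ is a measurable map from $[0,\infty)$ to $[0,1]$, and $K_\epsilon(0)=1$. Every $a\in(0,\epsilon_0]$ admits a finite $L_K(a)$ such that $\|K_\epsilon-K_{\epsilon'}\|_\infty\le L_K(a)|\epsilon-\epsilon'|$ for $\epsilon,\epsilon'\in[a,\epsilon_0]$. Also, $\int\pi L_{\epsilon_\infty}>0$.

**Assumption 2 (denominator class).** $\Theta$ is a bounded, non-degenerate box on which $0<\pi_-\le\pi\le\pi_+<\infty$. Each snapshot is a convex combination of at most $k$ functions $\varphi(\cdot\,;\mu,\Sigma)/Z$ on $\Theta$. Here $\varphi$ is the Gaussian density, $\mu\in\Theta$, $Z\in(0,1]$, and $\sigma_-^2I\preceq\Sigma\preceq\sigma_+^2I$ for fixed $0<\sigma_-\le\sigma_+<\infty$.

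**Assumption 3 (prior floor).** For a fixed $\delta\in(0,1/2]$, every $\lambda_n$ is at least $\delta$.

**Assumption 4 (execution model).**

- (B1) A simulation at $\theta$ yields a discrepancy and a duration whose joint law depends only on $\theta$. Given their parameters, different calls are independent.
- (B2) Each proposal uses fresh randomness, independent of the simulator's.
- (B3) The next proposing worker, its proposal time and the results it has received are functions of the earlier proposal times, durations and worker identities, and of an exogenous random source. That source is independent of the randomness in (B1) and (B2).

The original assumption takes $Z$ to be the product of the component's per-axis masses inside the box. We allow any $Z\in(0,1]$, which includes that choice and the exact truncation constant. As in the original, the prior and the likelihood need not be continuous.

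**Theorem 1 (tracking; Herold et al., 2026, Theorem 1).** *Under Assumptions 1–4, fix a bounded measurable $h:\Theta\to\mathbb R$. Almost surely on $\{\epsilon_\infty>0\}$,*

$$
\frac1n\sum_{i\le n}W_{i,n}h(\theta_i)-\int_\Theta\pi\,h\,L_{\epsilon_n}r_n\longrightarrow0. \tag{5}
$$

*For each bounded measurable $f$, almost surely on the event that $\epsilon_\infty>0$ and $\liminf_n\frac1n\sum_{i\le n}W_{i,n}>0$,*

$$
\widehat\pi_n(f)-\pi^{r_n}_{\epsilon_n}(f)\longrightarrow0,
\qquad\text{where}\quad
\pi^{\varrho}_\epsilon(f)=\frac{\int_\Theta f\,\pi L_\epsilon\,\varrho}{\int_\Theta\pi L_\epsilon\,\varrho}. \tag{6}
$$

The proof replaces $\pi/\bar q_n$ by a step function on a partition chosen before the run. The heights of the steps depend on future draws. They are bounded and factor out of the sum over particles, however, which leaves one ordinary martingale per cell.

The two limit statements of the original paper follow as they do there.

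**Corollary 2 (tilted and exact limits; Herold et al., 2026).** *Suppose also that $\|r_n-r\|_\infty\to0$ almost surely, where $r$ is bounded above and bounded away from zero. Then for each bounded measurable $f$, $\widehat\pi_n(f)\to\pi^r_{\epsilon_\infty}(f)$ almost surely on $\{\epsilon_\infty>0\}$. For $r\equiv1$ the limit is $\pi_{\epsilon_\infty}(f)$.*

Herold et al. remark that their argument extends to $m=o(n/\log n)$ snapshots, provided $\delta$ stays fixed. Our proof needs neither restriction.

**Corollary 3 (any mixture size, no floor).** *Theorem 1 and Corollary 2 hold without Assumption 3, and with arbitrary finite $m$ and $k$ that may depend on $n$ and on the run.*

*In particular, suppose each $\tilde q_i$ is a finite convex combination of $\pi$ and truncated Gaussians as in Assumption 2. Then the full AMIS denominator $\bar q_n=\bar q_n^\star$ gives $\widehat\pi_n(f)\to\pi_{\epsilon_\infty}(f)$ almost surely on $\{\epsilon_\infty>0\}$, whether or not the proposals converge.*

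## 5 Discussion

Both proofs reduce a run-dependent weight to finitely many fixed ones. Table 1 shows what each reduction requires.

*Table 1: Ingredients of the two proofs of Theorem 1.*

| Ingredient | Herold et al. (2026) | This paper |
|---|---|---|
| Space discretized | mixture parameters, of dimension $m(kd+k+d(d+1)/2)+m+1$ | the prior box |
| Regularity to verify | Lipschitz dependence on means, covariances, component weights, snapshot weights and prior share | the gradient of one quadratic |
| Truncation constants | a uniform lower bound and bounded derivatives | positivity |
| Probabilistic tool | a uniform martingale law, from Azuma–Hoeffding, a net and a union bound | the scalar strong law, from second moments |
| Random bandwidth | one uniform law for each event $\{\epsilon_\infty\ge1/j\}$ | a rational number near $\epsilon_\infty$ |

The first three rows are the substantive saving. The original argument must handle the mixture as a function of all its parameters, whichever strong law it uses. Here that analysis is replaced by the single inequality (10). This is also why the restriction on $m$ disappears.

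## 6 Limitations

Like the original theorem, ours gives no rate and applies only on $\{\epsilon_\infty>0\}$. The number of cells is exponential in $d$, so for finite-sample bounds with few components a parametric argument may do better. Without the prior floor the weights remain bounded, but the bound can be enormous when $\sigma_-$ is small. Corollary 3 is therefore no reason to drop the floor in practice. Its last claim also requires the true sampling densities in the denominator. Approximate normalization and imperfect reconstruction of proposals still contribute to $r_n$.

## 7 Conclusion

The denominators used in streaming AMIS vary slowly across the prior box, at a rate that does not depend on how many components they have. This reduces the tracking theorem to the scalar strong law on finitely many cells, and it extends the theorem from a fixed number of snapshots to the whole proposal history.

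## A Proofs

### A.1 Setting

**Conditional means.** Let $\mathcal F_i$ be generated by the exogenous source and by the parameters, discrepancies, durations and workers of candidates $1,\dots,i$, finished or not. By (B3) and induction, $\mathcal F_{i-1}$ determines the time and worker of proposal $i$ and everything that worker has seen. It therefore determines $\tilde q_i$. By (B2), $\theta_i$ has density $\tilde q_i$ given $\mathcal F_{i-1}$. By (B1) and the independence in (B2) and (B3), $\rho_i$ has law $p(\cdot\mid\theta_i)$ given $\mathcal F_{i-1}$ and $\theta_i$. For a deterministic bounded measurable $u$ and a deterministic $\epsilon$, it follows that

$$
\mathbb E\bigl[u(\theta_i)K_\epsilon(\rho_i)\mid\mathcal F_{i-1}\bigr]=\int_\Theta u\,L_\epsilon\,\tilde q_i. \tag{7}
$$

**Lemma 4 (scalar strong law).** *If $(S_n)$ is a martingale with $S_0=0$ and $|S_n-S_{n-1}|\le2$, then $S_n/n\to0$ almost surely.*

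*Proof.* The increments are orthogonal, so $\mathbb ES_n^2\le4n$. Hence $\sum_l(S_{l^2}/l^2)^2$ has finite mean, and $S_{l^2}/l^2\to0$ almost surely. For $l^2\le n<(l+1)^2$ we have $|S_n|/n\le(|S_{l^2}|+4l)/l^2$. ∎

### A.2 Proof of Theorem 1

Rescale so that $|h|\le1$. Put $g_n=\pi/\bar q_n$ and $M=1/\delta$. Since $\bar q_n\ge\delta\pi$, we have $0<g_n\le M$. On each sample path, for every bounded measurable $u$ and $\epsilon\in(0,\epsilon_0]$, define

$$
\Delta_n(u,\epsilon)=\frac1n\sum_{i\le n}u(\theta_i)K_\epsilon(\rho_i)-\int_\Theta u\,L_\epsilon\,\bar q_n^\star. \tag{8}
$$

Claim (5) says that $\Delta_n(hg_n,\epsilon_n)\to0$. The map $\Delta_n$ is linear in $u$. Because $\bar q_n^\star$ is a probability density and $L_\epsilon$ is an average of $K_\epsilon$, Assumption 1 gives, for $0<a\le\epsilon,b\le\epsilon_0$,

$$
|\Delta_n(u,b)|\le2\|u\|_\infty,
\qquad
|\Delta_n(u,\epsilon)-\Delta_n(u,b)|\le2\|u\|_\infty L_K(a)\,|\epsilon-b|. \tag{9}
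$$

**Step 1: every $g_n$ is almost constant on fixed cells.** Let $R$ be the diameter of $\Theta$. For each integer $j\ge1$, fix a finite partition $\mathcal P_j$ of $\Theta$ into nonempty measurable cells of diameter at most $\sigma_-^2/(jR)$, on each of which $\log\pi$ varies by at most $1/j$. To obtain one, intersect a fine grid with the finitely many level sets of $\lfloor j\log\pi\rfloor$. Consider the property

$$
v(\theta)\le e^{1/j}\,v(\theta')\qquad\text{whenever $\theta,\theta'$ lie in the same cell.} \tag{10}
$$

It holds for $v=\pi$ by construction. It holds for each Gaussian component because, on the convex set $\Theta$,

$$
|\nabla_\theta\log\varphi(\theta;\mu,\Sigma)|=|\Sigma^{-1}(\theta-\mu)|\le R/\sigma_-^2.
$$

It is preserved by nonnegative linear combinations, so it holds for every $\bar q_n$.

Within a cell we therefore have $g_n(\theta')\ge e^{-2/j}g_n(\theta)$, and so $g_n(\theta)-g_n(\theta')\le M(1-e^{-2/j})\le2M/j$. Choose a point $t_A$ in each cell $A$. Then, for all $n$ and on every sample path,

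$$
\Bigl\|g_n-\sum_{A\in\mathcal P_j}g_n(t_A)\,\mathbf 1_A\Bigr\|_\infty\le\frac{2M}{j}. \tag{11}
$$

**Step 2: the strong law on each cell.** Fix a cell $A\in\bigcup_j\mathcal P_j$ and a rational $b\in(0,\epsilon_0]$. By (7), $n\Delta_n(h\mathbf 1_A,b)$ is a martingale with increments bounded by $2$. Lemma 4 gives

$$
\Delta_n(h\mathbf 1_A,b)\longrightarrow0\quad\text{almost surely.} \tag{12}
$$

There are countably many pairs $(A,b)$, so almost every sample path satisfies (12) for all of them.

**Step 3: summing over the cells.** Take such a path with $\epsilon_\infty>0$. Set $a=\epsilon_\infty/2$, and fix $j$ and a rational $b\in[a,\epsilon_\infty]$. Replace $\epsilon_n$ by $b$, and then replace $g_n$ by the step function in (11). By (9) and linearity,

$$
|\Delta_n(hg_n,\epsilon_n)|
\le 2M L_K(a)\,(\epsilon_n-b)+\frac{4M}{j}+M\sum_{A\in\mathcal P_j}|\Delta_n(h\mathbf 1_A,b)|.
$$

The sum has finitely many terms, each tending to zero by (12). Hence

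$$
\limsup_n|\Delta_n(hg_n,\epsilon_n)|\le2ML_K(a)\,(\epsilon_\infty-b)+\frac{4M}{j}.
$$

Letting $b\uparrow\epsilon_\infty$ and $j\to\infty$ proves (5).

**Normalization.** Let $B_n=\frac1n\sum_{i\le n}W_{i,n}$ and suppose $\liminf_nB_n>0$. By (5) with $h=1$, the integral $\int\pi L_{\epsilon_n}r_n$ is eventually positive. From then on $c_n=\pi^{r_n}_{\epsilon_n}(f)$ is defined and $|c_n|\le\|f\|_\infty$. By (5) with $h=f$ and $h=1$,

$$
B_n\bigl(\widehat\pi_n(f)-c_n\bigr)=\Delta_n(fg_n,\epsilon_n)-c_n\,\Delta_n(g_n,\epsilon_n)\longrightarrow0.
$$

Dividing by $B_n$ proves (6). ∎

### A.3 Proof of Corollaries 2 and 3

*Corollary 2.* On $\{\epsilon_\infty>0\}$, Assumption 1 gives $L_{\epsilon_n}\to L_{\epsilon_\infty}$ uniformly, so $L_{\epsilon_n}r_n\to L_{\epsilon_\infty}r$ uniformly. By (5),

$$
\frac1n\sum_{i\le n}W_{i,n}h(\theta_i)\longrightarrow\int_\Theta\pi\,h\,L_{\epsilon_\infty}r.
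$$

For $h=1$ the limit is at least $(\inf r)\int\pi L_{\epsilon_\infty}>0$. Take the quotient of the cases $h=f$ and $h=1$. ∎

*Corollary 3.* The proofs above never use $m$ or $k$, and they use Assumption 3 only to obtain $g_n\le M$. Such a bound also follows from Assumption 2. Since $Z\le1$, every component satisfies, on $\Theta$,

$$
\varphi(\theta;\mu,\Sigma)/Z\ \ge\ \varphi_-:=\varphi(0;0,I)\,\sigma_+^{-d}\,e^{-R^2/(2\sigma_-^2)}>0.
$$

Therefore

$$
\bar q_n\ge\lambda_n\pi+(1-\lambda_n)\varphi_-\ge\min\{1,\varphi_-/\pi_+\}\,\pi,
$$

and we may take $M=\max\{1,\pi_+/\varphi_-\}$.

For the last claim, $\bar q_n^\star$ has the form (3) with at most $n$ snapshots. Choosing $\bar q_n=\bar q_n^\star$ gives $r_n\equiv1$, and Corollary 2 applies. ∎
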